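\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\kc}{\kappa_{\rm cyc}}
\newcommand{\ka}{\kappa_{\rm all}}

\title{Hopfield Networks with Optimal Redundancy\\ against Adversarial Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hopfield network stores binary vectors as fixed points of threshold dynamics with symmetric pairwise weights. It is an error-correcting code that must also be its own decoder. If each of $M$ memories on $n$ neurons is recovered from any $r$ errors, the sphere-packing bound forces the redundancy $n-\log_2M$ to be at least $r\log_2(n/r)$. This paper shows that Hopfield networks meet this bound up to an absolute constant factor, for every $1\le r\le n/2$. Errors may hit any neurons, the update order is arbitrary, and recall takes polynomially many flips. In particular, a fraction $\rho$ of adversarial errors can be corrected at rate $1-O(\rho\log(1/\rho))$. When the neurons are updated cyclically, $r\to\infty$ and $r=n^{o(1)}$, we also determine the constant: the optimal redundancy is $(1+o(1))\,r\log_2n$, the same as for unrestricted codes. The proof embeds a small-space decoder in the network, and drives it with the energy that the errors themselves supply.
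\end{abstract}

\section{Introduction}

An associative memory has to return a stored vector when it is shown a corrupted copy. In the model of Hopfield~\cite{Hop}, one system of $n$ binary threshold neurons holds the vectors as fixed points, and restores them by updating one neuron at a time. Every neuron spent on decoding counts towards the block length and is exposed to the same errors as the data. A basic question is how many memories such a network can have if each must attract every state within Hamming distance $r$. These balls are disjoint, so the memories form a code and obey the sphere-packing bound. It is not clear that they can come near that bound, since recall is restricted to local descent on a quadratic function.

Hebbian networks store on the order of $n/\log n$ random patterns with linear basins of attraction~\cite{MPRV,KP}. Far more is possible when the designer chooses the patterns. Hillar and Tran~\cite{HT} store $2^{\Theta(\sqrt n)}$ cliques and correct any $\Theta(\sqrt n)$ errors. Fiete, Schwab and Tran~\cite{FST} obtain rate $\Theta(1/\log n)$ under random noise from disjoint majority clusters; against $r$ adversarial errors this design has rate $\Theta(1/r)$. Chaudhuri and Fiete~\cite{CF} ask whether a network that decodes its own states can reach the bounds of coding theory. They answer the qualitative form of the question with an expander-based network that has $2^{\alpha n}$ memories. It corrects a linear number of errors on its input neurons, which are briefly clamped while the constraint neurons settle. The constraint neurons make up a constant fraction of that network, so $\alpha$ is bounded away from one. Mazumdar and Rawat~\cite{MR} store the binary solutions of sparse linear equations over the reals, at rate tending to one and with $n/{\rm polylog}\,n$ adversarial errors. Their recall algorithm, however, computes with real-valued residuals and is not a Hopfield dynamics.

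This paper settles the quantitative question for adversarial errors, up to a constant factor. The least redundancy of a Hopfield network with radius of attraction $r$ is $\Theta(r\log(n/r))$, whatever the order of updates. For cyclic updates and growing, subpolynomial $r$, we attain the sphere-packing bound with the exact leading constant. All the Hopfield networks cited above have redundancy $\Omega(n)$. For small linear $r$, the sphere-packing and Gilbert--Varshamov bounds for unrestricted codes themselves differ by a factor of about two.

The problem is related to the simulation of computations by symmetric networks~\cite{Orp,SOA} and to PLS-completeness reductions~\cite{Kre,SY}. From that literature we take two devices: weights on widely separated scales, and two copies of a state that take turns being live. Those simulations multiply the number of neurons by at least a constant. Here the decoder must fit into $O(r\log(n/r))$ neurons, so it cannot hold a copy of the data. It must also rest at each memory, start by itself after any error, and survive corruption of its own state.

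Sec.~\ref{sec:main} gives the model and the results, including a general conversion of codes into networks. Sec.~\ref{sec:conv} proves the conversion, and Sec.~\ref{sec:codes} supplies the codes. The construction of the controller is in Appendix~\ref{app}.

\section{Main results and techniques}\label{sec:main}

\subsection{Model for networks and memories}

A Hopfield network on $n$ neurons has states $u\in\{0,1\}^n$, symmetric weights $W_{ij}$ with $W_{ii}=0$, and thresholds $\theta_i$. Its energy is
\[
E(u)=-\sum_{i<j}W_{ij}u_iu_j+\sum_i\theta_iu_i .
\]
Up to an additive constant, every polynomial of degree at most two on $\{0,1\}^n$ has this form. Updating neuron $i$ sets $u_i$ to $[\sum_jW_{ij}u_j>\theta_i]$, where $[\cdot]$ is the indicator. Our networks have no ties, so an update flips a neuron exactly when the flip lowers $E$. A \emph{schedule} is an infinite sequence of updates in which each neuron occurs infinitely often. The \emph{cyclic} schedule is $1,\dots,n,1,\dots,n,\dots$.

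A fixed point is a \emph{memory of radius $r$} for a schedule if every state within Hamming distance $r$ converges to it. A network with $M$ such memories has \emph{redundancy} $n-\log M$; all logarithms are binary. Let $\kc(n,r)$ be the least redundancy for the cyclic schedule. Let $\ka(n,r)$ be the least redundancy when the memories must have radius $r$ for every schedule. Disjointness of the balls gives
\begin{equation}\label{eq:lower}
\ka(n,r)\ \ge\ \kc(n,r)\ \ge\ \log\binom nr\ \ge\ r\log\frac nr .
\end{equation}
We write $|u|$ for Hamming weight and $d(\cdot,\cdot)$ for Hamming distance.

\subsection{Our main results}

\begin{theorem}\label{thm:order}
There is an absolute constant $C$ such that, for all $1\le r\le n/2$,
\[
r\log\frac nr\ \le\ \ka(n,r)\ \le\ C\,r\log\frac nr .
\]
The upper bound is attained by a network with integer weights of $n^{O(1)}$ bits, in which recall from any $r$ errors takes $n^{O(1)}$ flips under every schedule.
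\end{theorem}

If we drop the bound on the number of flips, we can also control the constant.

\begin{theorem}\label{thm:sharp}
For all $1\le r\le n/2$,
\[
\kc(n,r)\le r\log n+O(\sqrt r\log n+r),\qquad
\ka(n,r)\le 2r\log n+O(\sqrt r\log n+r).
\]
In particular, $\kc(n,r)=(1+o(1))\,r\log n$ whenever $r\to\infty$ and $r=n^{o(1)}$.
\end{theorem}

Both theorems follow from a conversion that applies to codes with small-space decoders. As in~\cite{MR}, the codewords are binary solutions of linear equations over the reals. By a \emph{form} we mean an affine function with integer coefficients.

\begin{definition}\label{def:code}
Let $s\ge\log N$. A code $\cC\subseteq\{0,1\}^N$ is \emph{$(R,s,T)$-decodable} if it comes with a table of $s\times s$ bits and at most $s$ forms, each bounded by $2^s$ in absolute value on $\{0,1\}^N$. Some of the forms are called \emph{checks}. For every $x\in\cC$ and every $y$ with $d(x,y)\le R$, the following must hold.
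\begin{enumerate}
\item[(i)] All checks vanish at $y$ if and only if $y=x$.
\item[(ii)] A fixed Turing machine, which may read the table and ask for the values of the forms at $y$, computes $y_j-x_j$ from $j$. It also computes any requested coefficient of any check. It uses space $O(s)$ and time $T\le2^{O(s)}$.
\end{enumerate}
The redundancy of $\cC$ is $N-\log|\cC|$.
\end{definition}

\begin{theorem}\label{thm:conv}
Let $\cC$ be $(R,s,T)$-decodable and let $1\le r\le R$. There is a Hopfield network on $n=N+O(s+r)$ neurons with at least $|\cC|/n^6$ memories of radius $r$ for the cyclic schedule. If $2r\le R$, they have radius $r$ for every schedule. The weights are integers of $n^{O(1)}$ bits, and recall takes $(nT)^{O(1)}$ flips.
\end{theorem}

The proof of Theorem~\ref{thm:conv} has to overcome three obstacles.

First, a neuron has no connection to itself, so it cannot hold a bit while the decoder works, and we cannot afford a partner for each data neuron. We freeze all the data with a single constraint on its Hamming weight.

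Second, a corrupted word must have more energy than its memory. The sum of the squared checks provides this, but it may rise steeply along the path that corrects the errors. We cancel these barriers with two banks of registers. The live bank describes the current word. The other bank does not affect the energy, and is prepared to describe the word with one more error corrected. The weight constraint is then loosened. Exactly one data neuron can flip, and its flip exchanges the roles of the banks.

Third, the adversary can corrupt the decoder. We guard it with $r+1$ pairs of neurons, called keys. At least one key is uncorrupted, and it keeps the decoder from starting until the decoder has been wiped.

\section{Proof of Theorem~\ref{thm:conv}}\label{sec:conv}

Replacing $s$ by $s+r$, we assume that $s\ge r$.

\subsection{Design of the network}

We specify the energy by a list of integer-valued quadratic functions $E_1,\dots,E_k$, called \emph{levels}. If $|E_i|\le J$ for all $i$, put $E=\sum_i(2J+1)^{k-i}E_i$. A flip then lowers $E$ exactly when it lowers the first level that it changes. We say that this level \emph{decides} the flip. We will use $O(s)$ levels with $J=2^{O(s)}$, so the weights have $O(s^2)$ bits.

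\subsubsection{Data neurons and registers}

Prefix each codeword with a \emph{buffer} of $2r$ zeros and $2r$ ones, and call the original coordinates the \emph{body}. The $K=N+4r$ \emph{data neurons} $y_1,\dots,y_K$ are the first $K$ neurons of the network. For each buffer position $j$, add the check $y_j-x_j$, which does not depend on the codeword $x$.

Let $a_j=(1,j,j^2)$. The sum $\sum_jx_ja_j$ takes at most $(K+1)^6$ values. Keep only the codewords on which it takes its most frequent value. The memories will be these codewords, with all other neurons off.

Fix a retained codeword $x$. Call $y$ \emph{correctable} if its body is within distance $R$ of the body of $x$. Define
\[
\phi(y)=\sum_j(y_j-x_j)a_j,\qquad w=w(y)=|y|-|x|,\qquad Q(y)=K\sum_{\text{checks }h}h(y)^2 .
\]
None of these depends on the choice of $x$. We number the three coordinates of a vector $0,1,2$, so that $w=\phi_0$. For correctable $y$, put
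\[
P(y)=Q(y)-d(x,y).
\]
By Definition~\ref{def:code}(i), $P(y)\ge0$ and $P(x)=0$.

The \emph{registers} are two bits $g_0,g_1$, two vectors $z_0,z_1\in\mathbb Z^3$ and two integers $P_0,P_1$. An integer is held as $\sum_i2^i(v_i^+-v_i^-)$ in $O(s)$ bits, and is written using digits of one sign only. Let $\Lambda$ be the symmetric bilinear form $\Lambda(\xi,\eta)=2\xi_1\eta_1-\xi_0\eta_2-\xi_2\eta_0$. It satisfies
\begin{equation}\label{eq:lambda}
\Lambda(a_i,a_j)=-(i-j)^2 .
\end{equation}
Data and registers interact through three levels:
\[
U_1=(w-g_0)(w-g_1),\qquad U_2=\Lambda(\phi-z_0,\phi-z_1),\qquad U_3=Q-(1-w)P_0-wP_1 .
\]
Values of $U=(U_1,U_2,U_3)$ are compared lexicographically.

\subsubsection{Programs and the controller}

A \emph{program} acts on Boolean variables, which are initially zero and include the register bits. It is a list of procedures, the first of which is the main one. A procedure is a nonempty sequence of instructions of three kinds:
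\begin{itemize}
\item an assignment $v\leftarrow[\ell>0]$, where $\ell$ is a form in the data and the variables other than $v$;
\item \textbf{await} $\ell>0$, where $\ell$ is a form in the data and the variables;
\item a call to a later procedure.
\end{itemize}
Its \emph{size} is the number of variables plus the number of written instructions. Its \emph{time} is the number of instructions executed. A procedure can be repeated $2^k$ times at a cost of $O(k)$ in size, using $k$ procedures that each call the next one twice.

In an \emph{ideal run}, the instructions are executed in order. At any moment, including during an instruction, a data neuron may flip if this lowers $U$. The program is \emph{safe} for given initial data if every ideal run has the following properties.
\begin{enumerate}
\item[(S1)] At every moment, flipping any data neuron would change $U$.
\item[(S2)] During an assignment, $\ell$ is constant. If the assignment changes $v$, then throughout the instruction $U$ is no larger with the new value of $v$ than with the old value.
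\item[(S3)] During an await, the condition stays true once it is true. While it is false, some data flip lowers $U$.
\end{enumerate}

Each variable is represented by a neuron $v$, a \emph{shadow} $v'$, and two \emph{writers} $p_{v,0},p_{v,1}$. These are tied together by the level
\[
L=\sum_v(v-v')(v-v'-p_{v,1}+p_{v,0}).
\]
The \emph{controller} consists of these neurons, a \emph{power} neuron $\pi$, a \emph{busy} neuron $b$, and the thread neurons provided by the next result.

\begin{proposition}\label{prop:ctrl}
For a program of size $S$, there are $O(S)$ thread neurons and a list $H$ of $O(S)$ levels, involving only the data and the controller, with the following properties. Consider the energy $(L,U_1,U_2,U_3,H)$, with $\pi$ set from outside.
\begin{enumerate}
\item[(a)] If all controller neurons other than $\pi$ are off, then $b$ can turn on and none of the others can.
\item[(b)] Suppose that $b$ turns on in such a state, $\pi$ is held at $1$, and the program is safe for the current data. Then the data and variables follow an ideal run, and some flip is available until the run is complete. The neuron $b$ stays on until then. Afterwards all writers are off, every shadow equals its variable, and the only available controller flip turns $b$ off.
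\item[(c)] If $\pi$ and $b$ are then held at $0$, all thread neurons turn off and no other controller neuron flips.
\end{enumerate}
Every flip made or refused above is decided by one of these levels. The number of controller flips is at most a constant times the time of the program.
\end{proposition}

The proof is in Appendix~\ref{app}.

\subsubsection{The energy}

For each check $h$ and each $\sigma\in\{\pm1\}$, add an \emph{alarm} neuron $\tau_{h,\sigma}$. Add also $r+1$ \emph{keys} $(\beta_i,\gamma_i)$, each a pair of neurons. Let $\Theta$ be the number of alarms that are on, let $G$ be the number of controller neurons that are on, and let $D=\sum_i(1-\beta_i)$. The levels of the network are listed in Fig.~\ref{fig:levels}. Each has degree at most two. The last one serves only to exclude ties.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{rl@{\qquad\qquad}rl}
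\hline
1&$\sum_i\beta_i(1-\gamma_i)$&8&$\sum_{h,\sigma}\tau_{h,\sigma}\,(1-2\sigma h(y))$\\
2&$D\,G$&9&$\pi(1-2\Theta)+2b(1-\pi)$\\
3&$L$&10&the list $H$\\
4&$U_1$&11&$|\gamma|\,((K+1)G+w)$\\
5&$D\,w$&12&$|\beta|\,(r+1-|\gamma|)$\\
6&$U_2$&13&$(|\beta|+|\gamma|)(1-2\Theta)$\\
7&$U_3$&14&the number of neurons that are on\\
\hline
\end{tabular}
\caption{The levels of the energy, from strongest to weakest.}\label{fig:levels}
\end{figure}

\subsection{Recall phase of the network}

\subsubsection{The recall program}

The controller runs the program in Fig.~\ref{fig:prog}. Variables outside the registers are called scratch variables. They do not occur in $U$.

\begin{figure}[ht]
\hrule\smallskip
\begin{enumerate}
\item Compute $\phi(y)$ and $P(y)$ in scratch variables, and copy them to $z_0$ and $P_0$.
\item Repeat $2^{\lceil\log K\rceil}$ times:
\begin{enumerate}
\item Let $k=w(y)$. If $y\ne x$, let $i$ be the first index with $y_i=k\ne x_i$, and let $y'$ be $y$ with bit $i$ flipped. Otherwise let $y'=y$. Let $k'=w(y')$. In scratch variables, compute $k$, $k'$, and a copy of $(z_0,z_1,P_0,P_1)$ in which $(z_{k'},P_{k'})$ is replaced by $(\phi(y'),P(y'))$.
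\item Write this copy to $(z_0,z_1,P_0,P_1)$.
\item $g_0\leftarrow\min(k,k')$; \ $g_1\leftarrow\max(k,k')$.
\item \textbf{await} $w\ge k'$; \ \textbf{await} $w\le k'$.
\item $g_0\leftarrow k'$; \ $g_1\leftarrow k'$.
\end{enumerate}
\item Set every variable to $0$.
\end{enumerate}
\hrule
\caption{The recall program.}\label{fig:prog}
\end{figure}

\begin{lemma}\label{lem:size}
The recall program can be written with size $O(s)$ and time $(KsT)^{O(1)}$. Assignments that read the data occur only in Steps 1 and 2(a).
\end{lemma}

\begin{proof}
The machine of Definition~\ref{def:code} gives the errors $y_j-x_j$ in the body, and the added checks give those in the buffer. Looping over $j$ yields $\phi(y)$, $d(x,y)$ and $i$. Each $h(y')$ differs from $h(y)$ by plus or minus one coefficient, so looping over the checks yields $Q(y)$ and $Q(y')$. The computations in Steps 1 and 2(a) therefore take space $O(s)$ and time $(KsT)^{O(1)}\le2^{O(s)}$ on a Turing machine. The words $y$ and $y'$ are never stored.

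Hold a configuration of this machine in $O(s)$ variables, with the head positions marked on the tapes. One step is then a Boolean circuit of size $O(s)$, and each gate is an assignment. Queries are served after every step, using fixed tape cells:
\begin{itemize}
\item The machine keeps a signed integer $\alpha$, and the program writes $[h(y)-\alpha>0]$ for each form $h$. The machine finds $h(y)$ by binary search.
\item The machine keeps the indicator vector $e$ of a row of the table $Z$, and the program writes $[\sum_iZ_{ij}e_i>0]$ for each column $j$.
\end{itemize}
This costs $O(s)$ assignments. Repeating the step up to $2^{O(s)}$ times, with halting configurations left unchanged, adds $O(s)$ to the size. So do initialization and the remaining steps.
\end{proof}

The network therefore has $N+O(s)$ neurons.

\begin{lemma}\label{lem:safe}
If $y$ is correctable and $w(y)=0$, the recall program is safe. Every ideal run ends with data $x$ and all variables zero.
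\end{lemma}

\begin{proof}
Whenever $g_0=g_1=w$, every data flip raises $U_1$ from $0$ to $1$. We say that the data is then \emph{frozen}. Call a configuration \emph{settled} if, for some $k\in\{0,1\}$,
\[
w=g_0=g_1=k,\qquad z_k=\phi(y),\qquad P_k=P(y).
\]
In a settled configuration $U=(0,0,d(x,y))$, whatever $z_{1-k}$ and $P_{1-k}$ contain.

During Step 1 the data is frozen, $z_1=0$, and coordinate $0$ of both $\phi$ and $z_0$ is zero. Hence $U_2=2\phi_1(\phi_1-(z_0)_1)$ and $U_3=Q-P_0$. Step 1 turns on digits of $(z_0)_1$ that have the sign of $\phi_1$, digits of $(z_0)_2$, and positive digits of $P_0$. None of these raises $U$, and the result is settled.

Consider a round of Step 2 that starts settled. If $y=x$, no register changes and both awaited conditions hold. Otherwise the index $i$ exists, because $w=0$ forces errors in both directions and $w=1$ forces a wrong one-bit. Thus $k'=1-k$. The data is frozen during (a) and (b), and (b) changes only $z_{k'}$ and $P_{k'}$, which leaves $U$ unchanged. After (b) we have $z_1-z_0=a_i$.

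Step (c) changes only $g_{k'}$, after which $U_1=w(w-1)$. Data flips that take $w$ outside $\{0,1\}$ now raise $U_1$. One of the words $y,y'$ has $w=0$ and $\phi=z_0$, and the other has $w=1$ and $\phi=z_1$. Both have $U_2=0$. Turning on bit $j$ in the first word, or turning it off in the second, gives by \eqref{eq:lambda}
\[
U_2=\Lambda(a_j,a_j-a_i)=(i-j)^2\qquad\text{or}\qquad U_2=\Lambda(a_i-a_j,-a_j)=(i-j)^2,
\]
respectively. So only bit $i$ can flip. Moreover, $U_3$ equals $d(x,y)$ at $y$ and $d(x,y)-1$ at $y'$. The data therefore moves from $y$ to $y'$ and stays there. This gives (S1), and (S3) for step (d).

It remains to check (S2) for $g_0$ and $g_1$, which occur only in $U_1$. In step (c), while the data is $y$ the factor $w-g_k$ vanishes, so $g_{k'}$ does not affect $U$. Once the data is $y'$, the new value of $g_{k'}$ gives $U_1=0$ and the old value gives $U_1=1$. Step (e) changes only $g_k$, at a time when the factor $w-g_{k'}$ vanishes.

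The round thus ends settled, with one error fewer. After Step 2 the data is $x$, and $g_0,g_1,z_0,P_0$ are zero. Step 3 changes only $z_1$, $P_1$ and scratch variables, so it leaves $U$ unchanged. Finally, assignments read the data only while it is frozen, so each $\ell$ is constant during its assignment.
\end{proof}

\subsubsection{Start-up from a corrupted state}

Start the network within distance $r$ of the memory with data $x$. Assume that $2r\le R$ or that the schedule is cyclic. Some key is uncorrupted, say $\beta_0=\gamma_0=0$. \emph{Start-up} is the period before $\beta_0$ first turns on, and it may last forever. Call a state \emph{clean} if
\begin{itemize}
\item level 1 is zero and $D\pi=0$;
\item the data is correctable and $w=0$;
\item all controller neurons other than $\pi$ are off.
\end{itemize}

\begin{lemma}\label{lem:start}
At most $r$ data flips occur during start-up. If start-up ends, or if a fixed point is reached during it, the state at that moment is clean.
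\end{lemma}

\begin{proof}
During start-up $D>0$, so by level 2 controller neurons can only turn off. Put $w^*=g_0g_1$. Levels 4 and 5 decide every data flip, and they favor it exactly when it moves $w$ towards $w^*$. Level 5 is needed only for moves between $0$ and $1$ when $g_0\ne g_1$.

Let $f$ be the number of data flips so far. We claim that
\begin{equation}\label{eq:budget}
f+|w-w^*|\le r .
\end{equation}
Data flips preserve the left side. If initially $w^*=0$, then $w^*$ never changes and the claim is clear. Otherwise two errors were spent on $g_0$ and $g_1$, so initially $|w-w^*|\le r-1$. The single possible change of $w^*$ then adds at most one.

The data thus stays within distance $2r$ of $x$, and is correctable if $2r\le R$. Under the cyclic schedule, consider the start of a sweep. The buffer has at least $2r-r-f$ neurons of each value, which by \eqref{eq:budget} is at least $|w-w^*|$. So $w$ reaches $w^*$ before the body is updated. No body neuron flips, and the data is again correctable.

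At a fixed point during start-up, level 1 is zero, since otherwise some $\beta_i$ could turn off. Also $G=0$ by level 2, and then $w=0$ by level 4. The state is clean.

Now suppose that $\beta_0$ turns on. By level 1, $\gamma_0$ turned on earlier. That flip did not change level 1, and the next level containing $\gamma_0$ is level 11. Since $|w|\le K$, we had $G=0$ and $w\le0$ at that time. Both conditions persist through start-up. Hence the flip of $\beta_0$ does not change levels 1 and 2. It changes level 5 by $-w$, which forces $w=0$. It then changes level 12 by $r+1-|\gamma|$, which forces all the $\gamma_i$ to be on. So level 1 is zero and the state is clean.
\end{proof}

\subsubsection{Convergence to the memory}

We now complete the proof of Theorem~\ref{thm:conv}. Level 8 always drives $\tau_{h,\sigma}$ to $[\sigma h(y)>0]$. When $D=0$, level 9 drives $\pi$ to $[\Theta+b>0]$.

\emph{Clean states.} In a clean state the data is frozen, and levels 1 and 2 are at their minimum of zero and cannot rise. By level 2 and Proposition~\ref{prop:ctrl}(a), no controller neuron other than $\pi$ and $b$ can turn on. So the state stays clean until $b$ turns on. By levels 2 and 9, this requires $D=0$ and $\pi=1$.

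\emph{The run.} Suppose that $b$ turns on. As long as $G>0$, level 2 keeps every $\beta_i$ on, and level 1 keeps every $\gamma_i$ on. Levels 1, 2 and 5 then have no effect on the other neurons. As long as $b=1$, level 9 holds $\pi$ at $1$, and while $\pi=1$ that level does not depend on $b$. Level 8 involves no controller neuron, and it cannot affect data flips, which are decided by $U$.

So Proposition~\ref{prop:ctrl}(b) and Lemma~\ref{lem:safe} apply. The data becomes $x$, all variables return to zero, and $b$ turns off. From then on the data is frozen, and alarms can only turn off. When all of them are off, $\pi$ turns off, and level 9 keeps $\pi$ and $b$ off for good. By Proposition~\ref{prop:ctrl}(c), the state becomes clean again. No state along the way is a fixed point.

\emph{Fixed points.} The trajectory reaches a fixed point, since the energy falls with each flip. By the above and Lemma~\ref{lem:start}, this fixed point is clean. We have $\pi=0$ there, or else $b$ could turn on. Thus $G=w=0$, and flips of key neurons are decided by levels 1, 12 and 13.

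Suppose that $\Theta>0$. Any $\gamma_i$ that is off could turn on, so all are on. Then any $\beta_i$ that is off could turn on, so $D=0$. But then $\pi$ could turn on, a contradiction.

Hence $\Theta=0$. All checks vanish by level 8, so $y=x$. Any $\beta_i$ that is on could turn off, so all are off, and then the same holds for the $\gamma_i$. The fixed point is therefore the memory.

\emph{Number of flips.} There are at most $r+K$ data flips, and each alarm flips at most once while the data is unchanged. Each controller neuron flips at most once during start-up. After start-up, $\pi$ flips at most once while $\Theta$ and $b$ are unchanged. There is at most one run, and it takes $(nT)^{O(1)}$ flips. Finally, key neurons occur in only seven levels, each with polynomial range, so at most $n^{O(1)}$ key flips can occur in a row. \qed

\section{Proofs of Theorems~\ref{thm:order} and~\ref{thm:sharp}: codes with small-space decoders}\label{sec:codes}

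\subsection{Algebraic codes}

We use the discrete logarithm construction of Bose and Chowla~\cite{BC}, which Graham and Sloane~\cite{GS} applied to constant-weight codes. We split it over several small moduli, and decode by recovering a rational function, as in set reconciliation~\cite{MTZ}. Two standard algorithms are needed.
\begin{enumerate}
\item[(A1)] Let $A,B,F\in\F_q[X]$, with $B$ monic and coprime to $AF$. Suppose that $\deg A\le d_A$, $\deg B\le d_B$ and $d_A+d_B<\deg F$. Given $F$, $d_A$ and $AB^{-1}\bmod F$, the extended Euclidean algorithm finds $A$ and $B$ in polynomial time, storing $O(\deg F)$ field elements~\cite[Sec.~5.7]{GG}.
\item[(A2)] Given a prime $q$ and a matrix over $\F_q$, the rank can be computed in space polylogarithmic in the input length. Indeed, Mulmuley's division-free algorithm~\cite{Mul} places this problem in uniform NC, which is contained in polylogarithmic space~\cite{Bor}.
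\end{enumerate}

\begin{proposition}\label{prop:alg}
Let $1\le R\le N\le n$ and $n\ge4$. There are $(R,s,T)$-decodable codes of length $N$ with
\begin{enumerate}
\item[(a)] redundancy $O(R\log n)$, $s=O(R\log n)$ and $T=n^{O(1)}$;
\item[(b)] redundancy at most $R\log n+O(\sqrt R\log n+R)$ and $s=O(\sqrt R\log n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take a prime $q\in(n,2n]$, an integer $t\ge2$, and $m=\lceil(R+1)/t\rceil$. There are at least $q^t/(2t)\ge q>m$ monic irreducible polynomials of degree $t$ over $\F_q$. Let $F_1,\dots,F_m$ be the lexicographically first $m$ of them, and let $F$ be their product, so that $\deg F>R$. Let $\zeta_l$ be the first generator of $(\F_q[X]/F_l)^\times$. Define $\lambda_{lj}\in[0,q^t-2]$ by $\zeta_l^{\lambda_{lj}}\equiv X-j\pmod{F_l}$. Any one $F_l$, $\zeta_l$ or $\lambda_{lj}$ can be found by exhaustive search in space $O(t\log q)$ and time $q^{O(t)}$.

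Let $\cC$ be a largest set on which $|y|$ and the $m$ sums $\sum_j\lambda_{lj}y_j$ are constant. Its redundancy is at most
\begin{equation}\label{eq:red}
(1+m(t+1))\log q .
\end{equation}
The checks $h_0,\dots,h_m$ are these functions minus their values on $\cC$. The table holds $N,R,q,t$.

Let $x\in\cC$ and $d(x,y)\le R$. Put
\[
A=\prod_{j:\,y_j-x_j=1}(X-j),\qquad B=\prod_{j:\,y_j-x_j=-1}(X-j).
\]
These polynomials are coprime to each other and to $F$. They satisfy $\deg A-\deg B=h_0(y)$ and
\begin{equation}\label{eq:key}
A\equiv\zeta_l^{h_l(y)}B\pmod{F_l},\qquad l=1,\dots,m .
\end{equation}
If all checks vanish, then $A\equiv B\pmod F$, so $A=B$ and $y=x$. In general, the degrees of $A$ and $B$ are at most $d_A=\lfloor(R+h_0(y))/2\rfloor$ and $d_B=d_A-h_0(y)$, and $d_A+d_B\le R$.

For (a), take $t=2$. Combine the congruences \eqref{eq:key} by Chinese remaindering, apply (A1), and evaluate $A$ and $B$ at $j$.

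For (b), take $t=1+\lceil\sqrt R\rceil$. Then $m=O(\sqrt R)$, and \eqref{eq:red} gives the claimed redundancy. Regard \eqref{eq:key} as a linear system for unknown monic polynomials $A',B'$ of degrees $d_A,d_B$. Any solution satisfies $A'B\equiv AB'\pmod F$, and hence $A'B=AB'$ by the degree bounds. So the solutions are exactly the pairs $(AV,BV)$, with $V$ monic of degree $d_A-\deg A$.

It follows that $y_j-x_j=1$ exactly when every solution has $A'(j)=0$. Equivalently, appending the equation $A'(j)=0$ does not raise the rank of the augmented matrix. The same test with $B'$ detects $y_j-x_j=-1$. The matrices have $O(R)$ rows and columns, and each entry can be recomputed on demand in space $O(t\log q)$. By (A2), the total space is $O(t\log q)+{\rm polylog}(R\log q)=O(\sqrt R\log n)$.
\end{proof}

\subsection{Expander codes}

For large $R$ we use the expander codes and decoder of Sipser and Spielman~\cite{SS}. The only check is a single fingerprint in the style of Karp and Rabin~\cite{KR}.

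\begin{proposition}\label{prop:exp}
Let $n^{2/3}\le R\le n/2$ and $R\le N\le n$. There is an $(R,s,n^{O(1)})$-decodable code of length $N$ for which both $s$ and the redundancy are $O(R\log(n/R))$.
\end{proposition}

\begin{proof}
Let $\Delta=4\lceil1+\log(en/R)\rceil$. Take $\Delta$ groups of $64R$ parity constraints, and put each coordinate in one uniformly random constraint of each group. Expose the $\Delta k$ choices made by a set of $k\le2R$ coordinates. Each repeats an earlier choice with probability at most $k/(64R)$. So there are $\Delta k/4$ or more repeats with probability at most $2^{\Delta k}(k/64R)^{\Delta k/4}=(k/4R)^{\Delta k/4}$. The union bound over all such sets is at most
\[
\sum_{k=1}^{2R}\Big(\frac{en}k\Big(\frac k{4R}\Big)^{\Delta/4}\Big)^k
\le\sum_{k\ge1}\Big(\frac{en}{4R}\,2^{1-\Delta/4}\Big)^k\le\frac13 .
\]
Fix an outcome in which every set of $1\le k\le2R$ coordinates meets more than $3\Delta k/4$ constraints. More than $\Delta k/2$ of those constraints meet the set exactly once.

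The decoder repeatedly flips a coordinate for which more than half of the constraints are violated. Such a coordinate exists whenever there are between $1$ and $2R$ errors. The number of violated constraints starts at no more than $\Delta R$ and strictly falls. Hence the number of errors never reaches $2R$, and all errors are corrected within $\Delta R$ steps. To compute $y_j-x_j$, the machine simulates this procedure. It stores only the $64R\Delta$ syndrome bits and the parity of the number of flips of coordinate $j$.

The machine reads $y$ through at most $\lceil\sqrt N\rceil$ forms, each the binary value of a block of at most $\lceil\sqrt N\rceil$ bits. It reads the graph, which takes $O(n\log^2n)$ bits, from the table. Since $R\ge n^{2/3}$, all of this fits with $s=O(R\log(n/R))$.

It remains to choose the check. Consider the integers $\sum_j\varepsilon_j3^j$, where $\varepsilon\in\{0,\pm1\}^N$ has between $1$ and $R$ nonzero entries. There are at most $(2en/R)^R$ of them. Each is nonzero and has at most $2(n+1)$ prime factors. So some prime $q$ with $\log q=O(R\log(n/R))$ divides none of them. Store $q$ in the table.

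Among the words that satisfy all parity constraints, let $\cC$ be a largest set on which $\sum_j(3^j\bmod q)y_j$ is constant. The check is this sum minus its value on $\cC$, and it satisfies Definition~\ref{def:code}(i) by the choice of $q$. Its coefficients are computed by repeated tripling modulo $q$. The redundancy is at most $64R\Delta+\log(Nq)$.
\end{proof}

\subsection{Completing the proofs}

The lower bounds are \eqref{eq:lower}. In Propositions~\ref{prop:alg} and~\ref{prop:exp}, the parameter $s$ can be chosen as a function of $n$ and $R$ alone. Given $R\in\{r,2r\}$, put $N=n-C_0(s+r)$ for a large integer constant $C_0$. If $N<R$, then $n=O(s+r)$, and we use the network with zero weights and positive thresholds, which has one memory. Otherwise we apply Theorem~\ref{thm:conv}, and pad to $n$ neurons with isolated neurons of positive threshold. The redundancy is $O(s+r)$ in the first case, and exceeds that of the code by $O(s+r)$ in the second.

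For Theorem~\ref{thm:order}, take $R=2r$. Use Proposition~\ref{prop:alg}(a) if $r\le n^{2/3}$, where $\log n\le3\log(n/r)$. Use Proposition~\ref{prop:exp} if $n^{2/3}<r\le n/4$, and the one-memory network if $r>n/4$.

For Theorem~\ref{thm:sharp}, use Proposition~\ref{prop:alg}(b), with $R=r$ for the cyclic schedule and $R=2r$ for arbitrary schedules. \qed

\medskip
\noindent\textbf{Concluding remarks}\quad These results describe what Hopfield networks can represent. The memories and weights are designed rather than learned, and the weights span an exponential range. The constant in Theorem~\ref{thm:order} is large, so for linear radius the theorem is informative only when $r/n$ is small. We do not determine the exact rate at a fixed error fraction, nor whether polynomially bounded weights suffice. The factor two in Theorem~\ref{thm:sharp} arises because a hostile schedule can make $r$ further wrong flips while the Hamming weight is being restored. It would be interesting to know whether every network must pay this factor.

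\appendix
\section{The controller and proof of Proposition~\ref{prop:ctrl}}\label{app}

We divide the controller into \emph{units}. In order, these are the procedures, then one unit for each written assignment, and then the writers. A unit calls only later units. Each unit $A$ has a \emph{request} $\rho_A$, which is a form, and two tests ${\rm done}(A)$ and ${\rm idle}(A)$. A test is a condition $\ell>0$ for a form $\ell$.

A \emph{thread} with tests $\ell_1>0,\dots,\ell_k>0$ is a sequence of neurons $c_1,\dots,c_{2k}$. We write $c_0$ for the request of its unit, and put $c_{2k+1}=0$. A sequence of instructions becomes a thread as follows.
\begin{itemize}
\item An await contributes its condition as one test.
\item A call to $A$ contributes three tests: the constant true, ${\rm done}(A)$ and ${\rm idle}(A)$. If these have numbers $j,j+1,j+2$, the term $c_{2j}-c_{2j+2}$ is added to $\rho_A$.
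\item An assignment is treated as a call to its unit.
\end{itemize}
Each procedure has one thread. The main procedure has request $\pi$ and the extra first test $b>0$, and its last neuron is denoted $c_{\rm end}$. The unit of $v\leftarrow[\ell>0]$ has two threads. One awaits $\ell>0$ and calls $p_{v,1}$, and the other awaits $\ell\le0$ and calls $p_{v,0}$.

A unit with threads is done if the sum of their last neurons is positive, and idle if that sum is zero. The writer $p_{v,a}$ is done if $p_{v,a}=1$ and $v=v'=a$, and idle if $p_{v,a}=0$. All these conditions are tests. No request or test involves an odd-numbered thread neuron.

The list $H$ begins with two levels for each thread, taken in the order of the units:
\begin{equation}\label{eq:thread}
\sum_{t=1}^{2k}(2k+1-t)\,c_t(1-c_{t-1}),\qquad\text{then}\qquad-\sum_{j=1}^kc_{2j}.
\end{equation}
It ends with three further levels, in this order:
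\begin{gather}
b\,(2c_{\rm end}-1)+\sum_{\text{writers }p}p\,(1-2\rho_p),\label{eq:req}\\
-\sum_v(v+v')(p_{v,1}-p_{v,0}),\label{eq:write}\\
\sum_{\text{threads}}\ \sum_jc_{2j-1}(1-2\ell_j).\label{eq:test}
\end{gather}

\subsection{Proof of Proposition~\ref{prop:ctrl}}

By (S1), data flips during the run are decided by $U$, as in an ideal run. We first work out the update rules of the controller.

\emph{Threads.} The first level containing $c_t$ is the first sum in \eqref{eq:thread} for its own thread. Turning $c_t$ on changes this sum by
\[
(2k+1-t)(1-c_{t-1})-(2k-t)c_{t+1}.
\]
The change is positive if $c_{t-1}\le0$, negative if $c_{t-1}=c_{t+1}=1$, and zero if $c_{t-1}=1$ and $c_{t+1}=0$. In the last case, an even neuron is decided by the second sum in \eqref{eq:thread}, and an odd neuron by \eqref{eq:test}. Provided that $c_0\le1$, the updates are therefore
\begin{equation}\label{eq:rule}
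c_{2j}\leftarrow c_{2j-1},\qquad
c_{2j-1}\leftarrow\big[\,c_{2j-2}=1\text{ and }(c_{2j}=1\text{ or }\ell_j>0)\,\big].
\end{equation}

Start a thread with all neurons off and request $1$. Suppose that each test, once reached and true, stays true until its even neuron turns on. By \eqref{eq:rule}, the neurons turn on once each, from left to right, waiting at each test until it holds. If all are on and the request drops to at most $0$, they turn off from left to right. During this reset every term $c_{2j}-c_{2j+2}$ is $0$ or $-1$. A thread that is off stays off while its request is at most $0$.

\emph{Writers and variables.} If $v=v'$, flipping a writer of $v$ does not change $L$, and \eqref{eq:req} drives the writer $p$ to $[\rho_p>0]$. If in addition both writers are off, flipping $v$ or $v'$ raises $L$.

Suppose that only $p_{v,a}$ is on. The term of $L$ for $v$ then vanishes on the three states
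\[
(v,v')=(1-a,1-a),\qquad(a,1-a),\qquad(a,a),
\]
and is positive on the fourth. Moves between the first two states flip $v$. By (S2), $U$ either favors the forward move or is unchanged, and in the latter case \eqref{eq:write} favors it. Moves between the last two states flip $v'$, which does not occur in $U$, and \eqref{eq:write} again favors the forward move. In the middle state, flipping either writer raises $L$. So the pair moves forward to $(a,a)$ and stays there. If it starts at $(a,a)$, it cannot move, whatever the value of $U$.

\emph{Calls.} We prove the following claim by induction over the units, from last to first. Suppose that $A$ and all later units are off, and every shadow equals its variable. Suppose that $\rho_A$ becomes $1$, while earlier units contribute zero to the requests of units after $A$. Then:
\begin{enumerate}
\item[(i)] As long as $\rho_A=1$, the unit carries out its instructions in order, and some flip is available until it has finished. The test ${\rm done}(A)$ becomes true only when it has finished, and then stays true. At that point all later units are off, and every shadow equals its variable.
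\item[(ii)] If $\rho_A$ then drops to $0$, the neurons of $A$ turn off, and no variable or later unit changes. The test ${\rm idle}(A)$ becomes true exactly when all neurons of $A$ are off.
\end{enumerate}

For writers this was shown above. Consider a thread that reaches a call to $A'$, with tests numbered $j,j+1,j+2$. Turning on $c_{2j}$ raises $\rho_{A'}$ to $1$, while all other calls in the thread contribute zero. By induction, the thread waits until $A'$ is done. Turning on $c_{2j+2}$ returns $\rho_{A'}$ to $0$, and the thread waits until $A'$ is idle. Both tests stay true until they are passed. By (S3), the same holds for the awaits of the program, and a data flip is available while such an await is false.

In an assignment unit, $\ell$ is constant by (S2). So exactly one of its two threads starts, and that thread calls the correct writer. This proves (i). Part (ii) holds because a resetting thread makes no positive request, and its last neuron turns off last. In particular, no request ever exceeds $1$.

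\emph{Conclusion.} Part (a) of the proposition follows from these update rules, since the main thread waits for $b$, and \eqref{eq:req} drives $b$ to $1-c_{\rm end}$. Parts (b) and (c) are statements (i) and (ii) for the main procedure. Each executed instruction accounts for $O(1)$ flips, including those that reset its neurons. \qed

\end{document}
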